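# How much can a regression model reduce the regret in a bandit problem with covariates?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider an $l$-armed bandit problem with horizon $N$, $d$-dimensional covariates whose density is bounded above and below, Hölder mean rewards of order $\kappa\le1$, and a margin condition of order $\alpha\in(0,1/\kappa]$ whose constant is not too small. The player is also given a regression method whose cumulative squared error on the pulled arms is at most $s$. For known $\kappa$ and $s$ and large $N/l$, we show that the minimax regret has the exact order
$$l\,(Ns/l)^{\frac{\kappa+d-\alpha\kappa}{2\kappa+2d-\alpha\kappa}},\qquad 1\le s\le (N/l)^{\frac{d-\alpha\kappa}{2\kappa+d}}.$$
For larger $s$, the usual nonparametric lower bound applies. Our lower bound holds within an explicit self-similar parametric model. The upper bound is attained, without knowledge of $\alpha$, by a randomized allocation rule that eliminates an arm only when its predictions and its rewards both support elimination. If $\kappa$ is unknown and self-similarity is not assumed, a polynomial loss is unavoidable for $s=1$ in every dimension.

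**MSC 2020 subject classifications:** Primary 62G08; secondary 62L05.

**Keywords and phrases:** Contextual bandit problem, regression oracle, margin condition, arm elimination, minimax lower bound.

## 1. Introduction

In a bandit problem with covariates, a player repeatedly observes a covariate, pulls one of $l$ arms and sees the reward of that arm only. The problem goes back to Woodroofe (1979), and its nonparametric version to Yang and Zhu (2002). When the mean rewards are Hölder of order $\kappa\le1$ on $[0,1]^d$ and satisfy a margin condition of order $\alpha$, the arm elimination rule of Perchet and Rigollet (2013) has expected regret of order
$$N\Big(\frac{l\log l}{N}\Big)^{\frac{\kappa(1+\alpha)}{2\kappa+d}}\tag{1.1}$$
after $N$ rounds. The power of $N$ is optimal when $\alpha\kappa\le1$ (Rigollet and Zeevi, 2010). Hu, Kallus and Mao (2022) treat smoother rewards.

Qian and Yang (2016) add two features in their randomized allocation with arm elimination (RAAE) algorithm. The first is a selector of $\kappa$ that works under a self-similarity condition. It has since been developed by Gur, Momeni and Wager (2022) and by Cai, Cai and Li (2024). The second is a randomization step in which a regression method chosen by the user, parametric or not, decides which surviving arm is favored. This step helps in their simulations. Their regret bound, however, is (1.1) up to logarithms no matter how good the method is.

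This article determines how far that bound can be improved when the method is good. We measure its quality by a bound $s$ on its cumulative squared error, so that a correct model with $k$ parameters typically gives $s=O(k\log N)$. For such methods, Foster and Rakhlin (2020), building on Abe and Long (1999), obtain regret of order
$$\sqrt{lNs}\tag{1.2}$$
without smoothness or margin assumptions. They also show that even a constant gap between the arms does not remove the $\sqrt N$ in general. Faster rates are known when the model has further structure, such as linearity (Goldenshluger and Zeevi, 2013) or an error bound condition (Girard et al., 2025). The work closest to ours is Foster et al. (2021). They combine arm elimination with the randomization of Abe and Long, and give upper and lower bounds in terms of a uniform gap and a disagreement coefficient of the model.

For an arbitrary method in the Hölder and margin setting, the best bound that we know of is the smaller of (1.1) and (1.2). We show that the correct order is
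$$l\Big(\frac{Ns}{l}\Big)^{\theta}\quad\text{for }1\le s\le s^*,\qquad \theta=\frac{\kappa+d-\alpha\kappa}{2\kappa+2d-\alpha\kappa},\qquad s^*=\Big(\frac Nl\Big)^{\frac{d-\alpha\kappa}{2\kappa+d}}.\tag{1.3}$$
Here $\kappa$ and $s$ are known, $0<\alpha\le1/\kappa$, and $N/l$ and the margin constant are not too small. The upper and lower bounds agree up to constants in $N$, $l$ and $s$.

Since $\theta<1/2$, the order (1.3) is polynomially smaller than (1.2). It is smaller than (1.1) by at least the factor $(s^*/s)^\theta$. For example, take two arms, $\kappa=\alpha=1$ and a model of fixed dimension. The earlier exponents of $N$ are $d/(d+2)$ and $1/2$, and the correct one is $d/(2d+1)$. At the other extreme, when $d=\alpha\kappa=1$, there is a correctly specified model with three real parameters for which no rule improves the exponent in (1.1).

Section 2 states the assumptions. Section 3 gives the lower bounds, including one for unknown $\kappa$. The algorithm is described in section 4 and its regret bound in section 5. Section 6 discusses the scope of the results, and Appendix A contains the proofs.

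## 2. Problem setup

There are $l\ge2$ arms and $N\ge l$ rounds. Arm $i$ has an unknown mean reward function $f_i:[0,1]^d\to[0,1]$, and $f^*=\max_if_i$.

In round $n$, a covariate $X_n$ is drawn from $P_X$ independently of the past. A *regression method* then reports predictions $\hat f_{1,n},\dots,\hat f_{l,n}\in[0,1]$, which are measurable functions of $X_n$ and of the earlier covariates, arms and rewards. The allocation rule sees $X_n$ and the predictions, chooses an arm $I_n$, possibly at random, and receives $Y_n=f_{I_n}(X_n)+\varepsilon_n$. Write
$$r_n=f^*(X_n)-f_{I_n}(X_n),\qquad R_N=\sum_{n=1}^Nr_n,\qquad e_n=\hat f_{I_n,n}-f_{I_n}(X_n).$$
Let $\|\cdot\|$ denote the sup-norm on $\mathbb R^d$.

**Assumption 2.1.** *$P_X$ has a density on $[0,1]^d$ with values in $[\underline c,\overline c]$, where $0<\underline c\le1\le\overline c$.*

**Assumption 2.2.** *Conditionally on everything up to and including the choice of $I_n$, the error $\varepsilon_n$ has mean zero and $E|\varepsilon_n|^k\le k!\,v^2c^{k-2}/2$ for all integers $k\ge2$, where $v,c>0$.*

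**Assumption 2.3.** *For some $\kappa\in(0,1]$ and $\rho>0$, we have $|f_i(x)-f_i(y)|\le\rho\|x-y\|^\kappa$ for all $i,x,y$.*

**Assumption 2.4.** *Let $G(t)=\{x:0<f^*(x)-f_i(x)\le t\text{ for some }i\}$. For some $\alpha,c_0>0$, we have $P_X(G(t))\le c_0t^\alpha$ for all $t>0$.*

These are essentially the design, error, smoothness and margin conditions of Qian and Yang (2016). The next condition describes the regression method. It is a high-probability version of Assumption 2b of Foster and Rakhlin (2020).

**Assumption 2.5.** *For some $s\ge1$ and under every allocation rule, $P(\sum_{n=1}^Ne_n^2>s)\le1/N$.*

An *instance* consists of $P_X$, the error laws, the functions $f_i$ and the regression method. The rule is not told how the predictions are produced, so the method may carry outside information about the $f_i$. Nothing is assumed about the predictions for arms that are not pulled.

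Following Qian and Yang (2016), we call the rewards *self-similar* if some arm satisfies $\|K_\tau f_i-f_i\|_\infty>\rho_12^{-\tau\kappa}$ for all integers $\tau\ge\tau_0$. Here $\rho_1>0$, and $K_\tau$ takes $P_X$-averages over the dyadic cubes of side $2^{-\tau}$.

Throughout, $\theta$ and $s^*$ are as in (1.3) and $D=1+d/\kappa$, so that $\theta=(D-\alpha)/(2D-\alpha)$.

## 3. Regret lower bounds

We use a model in which arm 1 is the standard treatment and the other arms are better only in at most $k$ small subgroups. Put $a=(\rho\wedge1)/8$ and
$$\psi(r)=\operatorname{sign}(r)|r|^\kappa,\qquad \phi_h(x)=\big(h^\kappa+\psi(h-\|x\|)\big)_+ .$$
Fix $\kappa'\in[\kappa,1]$. Take $h,q\in[0,1]$ and a list of at most $k$ *bumps* $(i_m,z_m)\in\{2,\dots,l\}\times[0,1]^d$. Define
$$\begin{aligned}f_1(x)&=\tfrac12+ax_1^{\kappa'},\\ f_i(x)&=f_1(x)-ah^\kappa-a(x_1-q)_+^{\kappa'}+a\max_{m:\,i_m=i}\phi_h(x-z_m),\qquad i\ge2,\end{aligned}\tag{3.1}$$
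where an empty maximum is zero. Let $\mathcal M_k$ be this family with $\kappa'=\kappa$. It has $kd+2$ real parameters and $k$ arm labels, and it does not depend on $N$.

**Theorem 3.1.** *Let $0<\alpha\le1/\kappa$ and $c_0\ge6da^{-\alpha}$. There are $c_1,C_0>0$, depending only on $\kappa,\rho,\alpha,d,v,c$, such that the following holds for $N\ge C_0l$ and every integer $k\ge1$. For every allocation rule there is an instance with rewards in $\mathcal M_k$ that satisfies Assumptions 2.1–2.5 with $s=k$ and has*
$$ER_N\ge c_1\,l\Big(\frac{N(k\wedge s^*)}{l}\Big)^{\theta}.$$
*The instance has uniform covariates and Gaussian errors, and it is self-similar with $\rho_1=a/3$ and $\tau_0=1$.*

The theorem covers rules that are designed for $\mathcal M_k$ and fit it in any way they like. It therefore limits what RAAE can achieve in this model under any regression method and any choice of randomization probabilities. For $k\ge s^*$, the bound equals $c_1N(l/N)^{\kappa(1+\alpha)/(2\kappa+d)}$, which is (1.1) without the $\log l$.

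The same construction shows that (1.3) cannot be attained for two values of $\kappa$ at once over the full Hölder classes.

**Theorem 3.2.** *Let $0<\kappa<\kappa'\le1$, $0<\alpha\le1/\kappa'$, $c_0\ge6da^{-\alpha}$ and $s=1$. There is $c_2>0$, not depending on $N$ or $l$, with the following property. Suppose that $1\le Q\le c_2(N/l)^\theta$, and that a rule has $ER_N\le lQ$ on all instances satisfying Assumptions 2.1–2.5 with smoothness $\kappa'$. Then on some instance satisfying them with smoothness $\kappa$,*
$$ER_N\ge c_2NQ^{-(1-\theta)/\theta}.$$

Let $\theta'<\theta$ be the exponent for $\kappa'$. A rule that is rate optimal at $\kappa'$ has $Q$ of order $(N/l)^{\theta'}$. At $\kappa$, its regret then exceeds (1.3) by a factor of order at least $(N/l)^{(\theta-\theta')(1-\theta)/\theta}$, for every $d$.

## 4. Algorithm

The algorithm uses $N,s,\kappa,\rho,v,c$ and $\overline c$, but not $\alpha$ or $c_0$. For $j\ge1$, set
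$$\delta_j=2^{-j},\qquad h_j=1\big/\big\lceil(16(\rho\vee1)/\delta_j)^{1/\kappa}\big\rceil,$$
and let $\mathcal B_j$ be the partition of $[0,1]^d$ into bins of width $h_j$. Each $f_i$, and also $f^*$, varies by at most $\delta_j/16$ on such a bin. A *site of level $j$* is a triple $(i,j,B)$ with $1\le i\le l$ and $B\in\mathcal B_j$.

The game is played in stages $t=0,1,\dots$ of random length, and stops after round $N$. Stage $t$ uses $\gamma=\gamma_t=2^tl(N/l)^{1/(D+1)}$ and
$$H(z)=\min\{z,\gamma z^2/l\},\qquad m_j=\Big\lceil\frac{128(1+v^2+c)}{\delta_j^2}\log\Big(4+\frac{2N\delta_j^D}{\gamma}\Big)\Big\rceil .$$

**Step 0.** At the start of a stage, clear the records of all sites and set $U(i,j,B)=\infty$ for each of them.

**Step 1.** In each round $n$ of the stage, allocate as follows.

- **Step 1.1.** Let $\hat i_n$ be an arm with the largest prediction $\hat f_n^*$. Let $g_{i,n}=\hat f_n^*-\hat f_{i,n}$ be the predicted gap of arm $i$.
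- **Step 1.2.** If $g_{i,n}>0$, the current site of arm $i$ is the $(i,j,B)$ with $\delta_j<g_{i,n}\le2\delta_j$ and $X_n\in B$. The arm is *eliminated for this round* if $U(i,j,B)+\delta_j/2\le\hat f_n^*$. All other arms are active.
- **Step 1.3.** Pull each active arm $i\ne\hat i_n$ with probability $1/(2l+\gamma g_{i,n})$. Pull $\hat i_n$ with the remaining probability, which is at least $1/2$. Write $g_n=g_{I_n,n}$.

**Step 2.** If $g_n>0$, record the round as a *visit* to the current site $(i,j,B)$ of the pulled arm. The visits to a site are grouped into consecutive *audits* of $2m_j$ visits. When an audit is completed, do the following.

- **Step 2.1.** Let $V$ be the average of the predictions $\hat f_{i,n}$ over its first $m_j$ visits. Let $W$ be the average of the rewards over its last $m_j$ visits.
- **Step 2.2.** If $W\le V+\delta_j/4$, the audit *passes*, and $U(i,j,B)$ is replaced by $U(i,j,B)\wedge V$.

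**Step 3.** End the stage as soon as the sum of $H(g_n)$ over its rounds reaches $6000\,\overline c\,\gamma s$.

**Remark 4.1.** The probabilities in Step 1.3 are those of Abe and Long (1999) and Foster and Rakhlin (2020). Restricting randomization to active arms appears in Qian and Yang (2016) and, with these probabilities, in Foster et al. (2021). Confidence levels that shrink with the scale, as in $m_j$, follow Audibert and Bubeck (2009) and Perchet and Rigollet (2013).

The additional device is the split audit. A wrong elimination requires both a prediction error, which is limited by $s$, and a later large deviation of the noise. This allows audits with constant error probability at the critical scale, and it avoids union bounds over arms and bins.

## 5. Finite-time regret analysis

**Theorem 5.1.** *Suppose that Assumptions 2.1–2.5 hold with $0<\alpha\le d/\kappa$ and $1\le s\le s^*$. Then the algorithm of section 4 satisfies*
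$$ER_N\le C\,l\Big(\frac{Ns}{l}\Big)^{\theta},$$
*where $C$ depends only on $\kappa,\rho,\alpha,c_0,d,v,c,\underline c,\overline c$.*

Theorem 3.1 with $k=\lfloor s\rfloor$ and Theorem 5.1 together establish (1.3). The exponent has a simple heuristic reading. Eliminating all arms with gap above $\Delta$ costs about $l\Delta^{\alpha-D}$. What remains matters only on a set of probability about $\Delta^\alpha$, where randomization costs about $\sqrt{lN\Delta^\alpha s}$. The two costs balance at (1.3).

**Corollary 5.1.** *Suppose that Assumptions 2.1–2.4 hold with $\alpha\le d/\kappa$. Suppose also that $(f_1,\dots,f_l)$ is within $N^{-2}$ in sup-norm of one of $L$ known $[0,1]^l$-valued functions. Then exponential weighting satisfies Assumption 2.5 with $s=C'\log(LN)$, where $C'$ depends only on $v$ and $c$. If this $s$ is at most $s^*$, then $ER_N=O\big(l\{N\log(LN)/l\}^\theta\big)$.*

The functions (3.1) are $\kappa$-Hölder in their real parameters, so $\log L=O(k\log N)$ for $\mathcal M_k$. Where Theorem 3.1 and Corollary 5.1 both apply, they determine the minimax regret in this model up to the factor $(\log N)^\theta$, with no outside information.

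The last result uses the smoothness selector of Qian and Yang (2016). Their setting requires a continuous design density, pairs $(X_n,\varepsilon_n)$ independent of the past, and known bounds $0<\kappa_*\le\kappa\le\kappa^*\le1$.

**Corollary 5.2.** *In that setting, fix $l$ and self-similar rewards, and suppose that the conditions of Theorem 5.1 hold. Run their forced sampling step and selector, and then the algorithm of section 4 with the selected smoothness. For all large $N$, we have $ER_N\le C(Ns)^\theta(\log N)^{C}$, where $C$ may depend on $l$ and the rewards but not on $N$ or $s$.*

## 6. Discussion

The order (1.3) reflects a cost of bandit feedback. Fix $l$ and $k$, and suppose that the rewards of all arms were revealed in each round. Exponential weighting over $\mathcal M_k$, applied to each arm, would have total squared error $O(\log N)$ with probability at least $1-l/N$. On that event, pulling $\hat i_n$ gives $\sum r_n^2=O(\log N)$. Since $r_n\le\xi\,I(X_n\in G(\xi))+r_n^2/\xi$ for every $\xi>0$, the expected regret would be at most $N^{1/(2+\alpha)}$ up to logarithms. But $\theta>1/(2+\alpha)$ whenever $0<\alpha\kappa<d$. In that case Theorem 3.1 separates bandit feedback from full information by a power of $N$, in a model of fixed dimension.

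The results have three limitations. First, (1.3) is a worst case over methods and models, and particular models, such as linear ones, can allow much smaller regret. Second, Theorem 5.1 needs a valid bound $s\le s^*$. Unlike the bound for RAAE, it says nothing about a misspecified method. Third, for $s>s^*$ one should use a rule attaining (1.1), which matches Theorem 3.1 only up to a power of $\log l$.

## Appendix A: Lemmas and proofs

We write $A\lesssim B$ if $A\le CB$ for a constant $C$ that does not depend on $N,l,s,k$ or the stage. The symbols $\gtrsim$ and $\asymp$ are used accordingly.

### A.1. Proofs of Theorems 3.1 and 3.2

Hiding a better arm at a few covariate values is a familiar device; see Agarwal et al. (2012), Foster and Rakhlin (2020) and Foster et al. (2021), and, for unknown smoothness, Locatelli and Carpentier (2018) and Gur, Momeni and Wager (2022). Here smoothness and the margin condition limit the number of hiding places.

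Let $P_X$ be uniform, and let the errors be independent $N(0,\sigma^2)$ with $\sigma=\min\{v,c,1\}$. Then Assumptions 2.1 and 2.2 hold. Let $\kappa\le\kappa'\le1$, $\alpha\kappa'\le1$ and $0<h\le1/4$. Set
$$J=\lfloor1/(4h)\rfloor,\quad J_1=\lceil h^{\alpha\kappa}J\rceil,\quad q=4hJ_1,\quad \Delta=ah^\kappa,\quad n_0=\lceil\sigma^2/(16\Delta^2)\rceil .$$
Divide $[0,q]\times[0,4hJ]^{d-1}$ into $M=J_1J^{d-1}$ *cells* of side $4h$. Then
$$q\le 1\wedge5h^{\alpha\kappa},\qquad M\ge8^{-d}h^{\alpha\kappa-d},\qquad n_0\asymp h^{-2\kappa}.\tag{A.1}$$

A *configuration* is a reward vector (3.1) whose bumps sit at the centers of distinct cells. We identify a bump with a pair $\omega=(\text{arm},\text{cell})$. The regression method attached to a configuration predicts by formula (3.1), but keeps only those bumps whose arm has already been pulled at least $n_0$ times in their cell.

**Lemma A.1.** *A configuration with at most $k$ bumps satisfies Assumptions 2.3–2.5 with $c_0=6da^{-\alpha}$ and $s=k$. The configuration without bumps also satisfies Assumption 2.3 with $\kappa'$ in place of $\kappa$. If $\kappa'=\kappa$, every configuration is self-similar with $\rho_1=a/3$ and $\tau_0=1$.*

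*Proof.* We have $|\psi(r)-\psi(r')|\le2|r-r'|^\kappa$ and $0\le\phi_h\le2h^\kappa$. Hence each $f_i$ takes values in $[1/4,3/4]$ and is $\kappa$-Hölder with constant $4a\le\rho$. Without bumps, it is $\kappa'$-Hölder with constant $2a$. If $\kappa'=\kappa$, then $(K_\tau f_1-f_1)(0)=a2^{-\tau\kappa}/(1+\kappa)$, which gives self-similarity.

A bump vanishes outside its cell. The method therefore errs only during the first $n_0$ pulls of each bump, and by at most $2\Delta$. Thus $\sum e_n^2\le4kn_0\Delta^2\le k(\sigma^2/4+4\Delta^2)\le k$.

It remains to check the margin condition. In a cell with a bump $(i,z)$, we have $f_i-f_1=a\psi(h-\|x-z\|)$, and all remaining arms equal $f_1-\Delta$. The smallest positive gap there is $a|h-\|x-z\||^\kappa$ almost everywhere. Outside such cells, it is $\Delta+a(x_1-q)_+^{\kappa'}$. We may assume $t\le a$. Put $u=(t/a)^{1/\kappa}$.

If $u<h$, then up to a null set $G(t)$ consists of the shells $|\|x-z\|-h|\le u$. Each shell fills at most a fraction $du/h$ of its cell. Since $\alpha\kappa\le1$,
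$$P_X(G(t))\le5dh^{\alpha\kappa}(u/h)\le5du^{\alpha\kappa}=5d(t/a)^\alpha .$$
If $u\ge h$, then $P_X(G(t))\le q+(t/a)^{1/\kappa'}\le6(t/a)^\alpha$. □

**Lemma A.2.** *Suppose $Nh^d\ge32n_0$. Let $f^0$ be a configuration with no bump in the cell of $\omega$, and let $f^\omega$ be obtained from it by adding $\omega$. Let $T_\omega$ count the pulls of the arm of $\omega$ in that cell. For every rule, either $E_0T_\omega\ge n_0/4$, or the expected regret incurred in that cell under $f^\omega$ is at least $N\Delta h^d/32$.*

*Proof.* Suppose $E_0T_\omega<n_0/4$, so that $P_0(T_\omega\ge n_0)<1/4$. Stop the game just before the reward of the $n_0$-th pull of $\omega$ is revealed, or after round $N$ if there is no such pull. Until then, the predictions are the same functions of the observations under both instances. At most $n_0-1$ observed rewards have different means, and the means differ by at most $2\Delta$. The Kullback–Leibler divergence between the stopped laws is thus at most $2(n_0-1)\Delta^2/\sigma^2\le1/8$. The stopped game determines whether $T_\omega\ge n_0$, so Pinsker's inequality gives $P_\omega(T_\omega\ge n_0)\le1/2$.

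The cube of side $h$ at the center of the cell has probability $h^d$. On it, under $f^\omega$, the arm of $\omega$ beats every other arm by at least $\Delta/2$. By Chebyshev's inequality, the cube receives at least $Nh^d/2$ covariates except with probability at most $4/(Nh^d)\le1/8$. So with probability at least $3/8$, another arm is pulled there at least $Nh^d/2-n_0\ge Nh^d/4$ times. The expected regret in the cell is at least $3N\Delta h^d/64$. □

*Proof of Theorem 3.1.* Take $\kappa'=\kappa$, $\nu=N/l$, $s'=k\wedge s^*$ and
$$h=A(\nu s')^{-1/(2\kappa+2d-\alpha\kappa)}.$$
Since $s'\le s^*$, we have $h\ge A\nu^{-1/(2\kappa+d)}$. By (A.1), a large enough constant $A$ ensures $Nh^d\ge32n_0$. Then $h\le1/4$ if $C_0$ is large enough. The inequality $s'\le s^*$ also gives $h^{\alpha\kappa-d}\gtrsim s'$, so $k'=\lfloor s'\rfloor\wedge M$ satisfies $k'\gtrsim s'$.

Form $k'$ disjoint groups of $\lfloor M/k'\rfloor$ cells. Draw a configuration as follows, independently across groups. With probability $1/2$, a group has no bump. Otherwise it has one bump, uniform on the set $\Omega$ of its $(l-1)\lfloor M/k'\rfloor$ pairs.

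Fix a group and condition on the others. When the group has no bump, the regret incurred in it is $\Delta\sum_{\omega\in\Omega}T_\omega$. By Lemma A.2, the prior average of the expected regret in the group is at least
$$\sum_{\omega\in\Omega}\min\Big\{\frac{\Delta n_0}{8},\frac{N\Delta h^d}{64|\Omega|}\Big\}\ge\frac{\Delta}{64}\min\{|\Omega|n_0,\,Nh^d\}.$$
Sum over the groups, and use (A.1) and $k'|\Omega|\ge lM/4$. The prior average of $ER_N$ is at least a constant times
$$\min\{lh^{-(\kappa+d-\alpha\kappa)},\ s'Nh^{\kappa+d}\}\asymp l(\nu s')^\theta .$$
Some configuration has at least this regret, and Lemma A.1 completes the proof. □

*Proof of Theorem 3.2.* Take $h=(AQ)^{-1/(\kappa+d-\alpha\kappa)}$. By (A.1), a large enough constant $A$ ensures $h\le1/4$ and $(l-1)M\Delta n_0/4>lQ$. The bound on $Q$ gives
$$h\ge(Ac_2)^{-1/(\kappa+d-\alpha\kappa)}(N/l)^{-1/(2\kappa+d)},$$
so $Nh^d\ge32n_0$ if $c_2$ is small enough.

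The configuration $f^0$ without bumps has smoothness $\kappa'$. Hence $\Delta\sum_\omega E_0T_\omega\le lQ$, where the sum runs over all $(l-1)M$ pairs. Some $\omega$ therefore has $E_0T_\omega<n_0/4$. By Lemma A.2, the expected regret under $f^\omega$ is at least $aNh^{\kappa+d}/32$. This is the claim, because $(\kappa+d)/(\kappa+d-\alpha\kappa)=(1-\theta)/\theta$. □

### A.2. Proof of Theorem 5.1

Modify the regression method so that it reports the true means once $\sum e_n^2$ has exceeded $s$. By Assumption 2.5, this changes the game with probability at most $1/N$, and so changes $ER_N$ by at most 1. We may therefore assume that $\sum_{n\le N}e_n^2\le s+1\le2s$ surely.

In Lemmas A.3–A.5 we fix a stage and condition on the history at its start. Sums run over the rounds of that stage, and $\mathcal E=E\sum e_n^2\le2s$. The function $H$ is nondecreasing and satisfies $H(\lambda z)\le\lambda^2H(z)$ for $\lambda\ge1$. Define
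$$u_n=f^*(X_n)-\hat f^*_n,\qquad w_n=|u_n|\vee|e_n|,\qquad\text{so that}\qquad r_n=u_n+g_n+e_n.\tag{A.2}$$

Assumption 2.2 gives the conditional bound
$$Ee^{\lambda\varepsilon_n}\le\exp\Big\{\frac{v^2\lambda^2}{2(1-c|\lambda|)}\Big\},\qquad|\lambda|<1/c.\tag{A.3}$$
Consider a sum of at most $m$ errors, each selected before it is seen. The exponential supermartingale with $\lambda=\pm x/(v^2+cx)$ shows that this sum exceeds $mx$ in absolute value with probability at most $2\exp\{-mx^2/(2v^2+2cx)\}$.

For an audit at level $j$, let $S$ be the sum of $e_n^2$ over its first half, and let $\bar\varepsilon$ be the average of $\varepsilon_n$ over its second half. Taking $m=m_j$ and $x=\delta_j/8$, we get, conditionally on the history at the end of the first half,
$$P\big(\text{the audit is completed and }|\bar\varepsilon|>\delta_j/8\big)\le\min\Big\{\frac12,\frac{\gamma}{N\delta_j^D}\Big\}.\tag{A.4}$$

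**Lemma A.3.** *$E\sum H(w_n)\le13\,\overline c\,\gamma\mathcal E$.*

*Proof.* Since $H(|e_n|)\le\gamma e_n^2$ and $\overline c\ge1$, it suffices to show that $E\sum H(|u_n|)\le(4+8\overline c)\gamma\mathcal E$. Let $E_n$ denote expectation given the past and $X_n$. Let $i$ be a best arm at $X_n$. There are three cases.

*Case 1: $u_n\le0$.* The prediction for $\hat i_n$ is too large by at least $|u_n|$, and this arm is pulled with probability at least $1/2$. So $H(|u_n|)\le2\gamma E_ne_n^2$.

*Case 2: $u_n>0$ and $i$ is active.* Put $g=g_{i,n}$. The prediction for $i$ is too small by $u_n+g$, so
$$E_ne_n^2\ge\frac{(u_n+g)^2}{2l+\gamma g}\ge\min\Big\{\frac{u_n^2}{4l},\frac{2u_n}{\gamma}\Big\}\ge\frac{H(u_n)}{4\gamma}.$$
Cases 1 and 2 together contribute at most $4\gamma\mathcal E$.

*Case 3: $u_n>0$ and $i$ is eliminated.* For an audit at a site $(i,j,B)$, put $z=\sup_Bf_i-V$, and call the audit *misleading* if $z>\delta_j/2$. This property is determined by the first half. In Case 3, an earlier audit at the current site of $i$ has passed with $V+\delta_j/2\le\hat f_n^*$. It has $z\ge u_n+\delta_j/2$, so it is misleading and $H(u_n)\le z$. Charge $H(u_n)$ to that audit.

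In a misleading audit, the average of $-e_n$ over the first half is at least $z-\delta_j/16\ge z/2$. Since $m_j\ge\delta_j^{-2}$, this gives $S\ge m_jz^2/4\ge z/(8\delta_j)$. If the audit passes, then
$$\bar\varepsilon\le\delta_j/4-z+\delta_j/16<-\delta_j/8 .$$
After its completion, the expected number of covariates that fall in $B$ is at most $N\overline ch_j^d\le N\overline c\delta_j^{D-1}$. By (A.4), its expected charge, given the history at the end of its first half, is at most
$$8\delta_jS\cdot\frac{\gamma}{N\delta_j^D}\cdot N\overline c\delta_j^{D-1}=8\overline c\gamma S .$$
Different audits use different rounds, so Case 3 contributes at most $8\overline c\gamma\mathcal E$. □

**Lemma A.4.** *The expected number of visits to a site $(i,j,B)$ is at most $4m_j+512\,\delta_j^{-2}E\sum_{\rm visits}e_n^2$, where the sum is over the visits to that site.*

*Proof.* Call an audit *accurate* if its first half is complete and $S\le m_j(\delta_j/16)^2$. For such an audit, $|V-f_i(x)|\le\delta_j/8$ for all $x\in B$. It can then be completed and fail only if $\bar\varepsilon>\delta_j/8$.

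Let $F$ be the number of accurate audits that are completed and fail before any accurate audit passes. By (A.4), $P(F\ge r)\le2^{-r}$, so $EF\le1$. Consider the visits up to the first accurate pass, or up to the end of the stage if there is none. They belong to these $F$ audits, to at most one further audit, or to completed audits that are not accurate. An audit of the last kind has $2m_j\le512S/\delta_j^2$ visits.

After an accurate pass, $U(i,j,B)\le f_i(x)+\delta_j/8$ on $B$. A further visit requires
$$U(i,j,B)+\delta_j/2>\hat f_n^*>\hat f_{i,n}+\delta_j .$$
This forces $e_n<-3\delta_j/8$, and hence $1\le8e_n^2/\delta_j^2$. Adding these counts proves the lemma. □

**Lemma A.5.** *There is a constant $C_1\ge1$ such that*
$$E\sum H(g_n)\le C_1l(\gamma/N)^{(\alpha-D)/D}+720\,\overline c\,\gamma\mathcal E.$$

*Proof.* By Lemma A.3, the rounds with $g_n\le4w_n$ contribute at most $208\overline c\gamma\mathcal E$.

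Any other round is a visit to some site $(i,j,B)$, and (A.2) gives $\delta_j/2<r_n<3\delta_j$. The function $f^*-f_i$ varies by at most $\delta_j/8$ on $B$, so
$$B\subseteq G(4\delta_j).\tag{A.5}$$
For these rounds we use $H(g_n)\le g_n$. Let $\Delta=(\gamma/N)^{1/D}$. Since $\gamma\ge\gamma_0$, we have $\gamma\Delta\ge l\ge2$.

If $\delta_j\le\Delta$, then $X_n\in G(4\Delta)$. Step 1.3 gives $E_ng_n\le l/\gamma$. These rounds therefore contribute at most
$$Nc_0(4\Delta)^\alpha l/\gamma=4^\alpha c_0l\Delta^{\alpha-D}.$$

Now let $\delta_j>\Delta$. The number of bins in $\mathcal B_j$ that satisfy (A.5) is at most $c_0(4\delta_j)^\alpha/(\underline ch_j^d)\lesssim\delta_j^{\alpha-D+1}$. Each visit has $g_n\le2\delta_j$. By Lemma A.4, these rounds contribute at most
$$Cl\sum_{j:\,\delta_j>\Delta}\delta_j^{\alpha-D}\log\big(4+2(\delta_j/\Delta)^D\big)+\frac{1024}{\Delta}\mathcal E .$$
The first term is $\lesssim l\Delta^{\alpha-D}$ because $D-\alpha\ge1$. The second is at most $512\gamma\mathcal E$. □

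*Proof of Theorem 5.1.* Put $R=l(Ns/l)^\theta$, $\gamma^*=R/s$ and $\Lambda=\gamma^*/\gamma_0$. Direct calculation gives
$$l(\gamma^*/N)^{(\alpha-D)/D}=R,\qquad\Lambda=(s^*/s)^{1-\theta}\ge1.\tag{A.6}$$
Let $t^*$ be the first $t$ with $\gamma_t\ge C_1\gamma^*$. Then $\gamma_{t^*}\le2C_1\gamma^*$ and $t^*\lesssim1+\log\Lambda$.

For $t\ge t^*$, Lemma A.5 and (A.6) give $E\sum H(g_n)\le1441\,\overline c\,\gamma_ts$. By Markov's inequality, such a stage reaches the threshold of Step 3 with conditional probability at most $1/4$. Hence
$$P(\text{stage }t\text{ starts})\le4^{-(t-t^*)_+}.\tag{A.7}$$

In every stage, $\sum H(g_n)\le6000\overline c\gamma s+1$ by Step 3. Also $H(r_n)\le9H(g_n)+9H(w_n)$ by (A.2). With Lemma A.3, this gives $E\sum H(r_n)\lesssim\gamma s$, conditionally on the start of the stage. For any $\xi>0$,
$$r_n\le\xi\,I(X_n\in G(\xi))+\Big(1+\frac{l}{\gamma\xi}\Big)H(r_n).$$
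Summing over all rounds and using (A.7), we obtain
$$ER_N\lesssim N\xi^{1+\alpha}+\sum_{t\ge0}4^{-(t-t^*)_+}\Big(\gamma_ts+\frac{ls}{\xi}\Big)\lesssim N\xi^{1+\alpha}+R+(1+\log\Lambda)\frac{ls}{\xi}.$$

Choose $\xi=(R/N)^{1/(1+\alpha)}$, so that the first term equals $R$. To bound the last term, let $\Delta_0=(l/N)^{1/(D+1)}$, so that $\gamma_0=l/\Delta_0=N\Delta_0^D$. By (A.6),
$$R/N=\Delta_0^{1+\alpha}\Lambda^{-(D-\alpha)/D}\ge\Delta_0^{1+\alpha}/\Lambda .$$
Therefore
$$\frac{ls}{\xi}=R\,\frac{\Delta_0}{\Lambda\xi}\le R\Lambda^{-\alpha/(1+\alpha)}.$$
Since $\alpha>0$, the factor $(1+\log\Lambda)\Lambda^{-\alpha/(1+\alpha)}$ is bounded on $\Lambda\ge1$. Thus $ER_N\lesssim R$. □

### A.3. Proofs of Corollaries 5.1 and 5.2

*Proof of Corollary 5.1.* This is a standard exponential weighting argument (see Cesa-Bianchi and Lugosi, 2006), included because the errors may be unbounded. Let $\lambda=\min\{1,1/(8v^2),1/(4c)\}$. In round $n$, give each candidate $\varphi$ a weight $p_n(\varphi)$ proportional to $\exp\{-\lambda\sum_{m<n}(Y_m-\varphi_{I_m}(X_m))^2\}$, and predict by the weighted mean. Put $b_n(\varphi)=\varphi_{I_n}(X_n)-f_{I_n}(X_n)$ and
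$$Z_n=\frac1L\sum_\varphi\exp\Big\{-\lambda\sum_{m\le n}\big(b_m(\varphi)^2-2\varepsilon_mb_m(\varphi)\big)\Big\}.$$
By (A.3) and Jensen's inequality, the mean of $Z_n/Z_{n-1}$, given everything up to $I_n$, is at most
$$\sum_\varphi p_n(\varphi)e^{-\lambda b_n(\varphi)^2/2}\le1-\frac\lambda4\sum_\varphi p_n(\varphi)b_n(\varphi)^2\le e^{-\lambda e_n^2/4}.$$
Hence $Z_N\exp(\lambda\sum e_n^2/4)\le2N$ with probability at least $1-1/(2N)$.

By Markov's inequality, $\sum|\varepsilon_n|\le2N^2v$ with probability at least $1-1/(2N)$. On that event, the candidate closest to $f$ gives $Z_N\ge e^{-\lambda(1+4v)}/L$. On both events, $\sum e_n^2\le(4/\lambda)\log(2LN)+4(1+4v)$. Now apply Theorem 5.1. □

*Proof of Corollary 5.2.* The forced sampling step pulls each arm $\lceil N^{c_*}\rceil$ times, where $c_*=\kappa_*/(2\kappa_*+d)$. With this sample size, Proposition 4.1 of Qian and Yang (2016) states that, for large $N$, the selected value $\hat\kappa$ satisfies
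$$\kappa-C\frac{\log\log N}{\log N}<\hat\kappa\le\kappa$$
except with probability $O((\log N)^2/N)$. The exceptional event costs $O((\log N)^2)$. The forced pulls cost $O(N^\theta)$, because $c_*\le\kappa/(2\kappa+d)\le\theta$.

Outside the exceptional event, Assumption 2.3 holds with $\hat\kappa$, we have $\alpha\le d/\hat\kappa$, and replacing $\kappa$ by $\hat\kappa$ does not decrease $s^*$. Modify the regression method over the whole game as in section A.2. The proof of Theorem 5.1 then applies conditionally on the forced sample, and its constants are uniform over smoothness values in $[\kappa_*/2,\kappa]$. The exponent $\theta$ increases by $O(\log\log N/\log N)$. Since $Ns\le N^2$, this multiplies the bound by at most a power of $\log N$. □
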